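# Non-Metric Facility Location: The Price of Unequal Opening Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much communication it takes to escape the trade-off between rounds and approximation ratio in distributed non-metric facility location. There are $n$ clients and $m\ge n$ facilities, with $m$ polynomial in $n$. We prove that for every $\varepsilon>0$ there is a $c>0$ such that no randomized algorithm with $k\le c\ln n/\ln\ln n$ rounds and $mn^{1-\varepsilon}$ bits of total communication achieves ratio $n^{c/k}$. For large constant $k$, this is tight up to the value of $c$. In particular, a polylogarithmic ratio takes $\Omega(\log n/\log\log n)$ rounds of broadcast, even with messages of $n^{1-\varepsilon}$ bits. The cause is that opening costs may differ. If they are all equal, then broadcasts of $n^{\delta}$ bits, for any fixed $\delta>0$, give a constant ratio in constant time, assuming shared randomness and unrestricted local computation.

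**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** facility location, distributed approximation, lower bounds, broadcast, information complexity

## 1. INTRODUCTION

In the facility location problem, we open some facilities and connect every client to an open one, minimizing the sum of opening and connection costs. Moscibroda and Wattenhofer [16] studied the problem on a network in which each of $n$ clients is linked to each of $m$ facilities. They obtained ratio $O(\sqrt k\,(mn)^{1/\sqrt k}\log(m+n))$ in $O(k)$ rounds. Their algorithm communicates very little. Once both ends of every link know its connection cost, each node only needs to broadcast one short message per round.

A footnote in [16] describes the opposite extreme. With unbounded messages, the whole instance can be collected and solved in two rounds, and there is no trade-off. It is natural to ask where the trade-off ends. Do moderately long messages remove it, or must nearly the whole instance be transmitted?

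Experience with unweighted set cover suggests that a little extra communication is enough, because sampling gives a logarithmic ratio in constantly many steps from $mn^{\delta}$ bits [8, 12]. We confirm this for arbitrary connection costs, provided that all facilities have the same opening cost. Broadcasts of $(m+n)^\delta$ bits then give ratio $O(\delta^{-2})$ in $O(\delta^{-2})$ rounds, using shared randomness and unrestricted local computation.

Our main result is that unequal opening costs reverse the answer. Fix $\varepsilon\in(0,1)$ and let $n\le m\le n^{1/\varepsilon}$. We show that for some $c=\Omega(\varepsilon^4)$ and all $k\le c\ln n/\ln\ln n$, a $k$-round algorithm with ratio $n^{c/k}$ must send more than $mn^{1-\varepsilon}$ bits. The bound holds for randomized algorithms and for fractional solutions. It allows any message size and any mixture of broadcasts and individual messages. For $m=n$ it is almost quadratic in the size of the network.

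We complement this with an algorithm for arbitrary opening costs. Together, the two results show that for fixed $\varepsilon\le1/2$ and large constant $k$, the best ratio is $n^{\Theta(1/k)}$ for every communication budget between $mn^{\varepsilon}$ and $mn^{1-\varepsilon}$. Here the constants depend on $\varepsilon$.

Section 2 reviews related work and Section 3 defines the model. The hard instances are constructed in Section 4 and analyzed in Section 5. Sections 6 and 7 give the algorithms for equal and for arbitrary opening costs. Section 8 concludes.

## 2. RELATED WORK

Most work following [16] concerns metric instances, where constant ratios can be obtained quickly [10, 13, 18]. The locality lower bounds for covering problems [14] do not apply to a network of diameter two. When all links of a complete network may carry different messages, superconstant round lower bounds would imply new circuit lower bounds [9]. This is why we restrict the total communication.

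The closest results concern unweighted set cover in data streams. Demaine et al. [8] and Har-Peled et al. [12] developed the element sampling that we adapt in Sections 6 and 7. Assadi [1] determined the space needed for sublogarithmic ratios. Chakrabarti and Wirth [7] determined the ratio achievable with $p$ passes and nearly linear space. Recently, Assadi and Sundaresan [4] proved that a polylogarithmic ratio in $p$ passes needs about $mn^{1/p}$ space. From [7] and [4] we take the idea of encoding pointer chasing [17] by nested sets of uncovered elements. Assadi and Khanna [2] proved a related round lower bound for maximum coverage.

These results differ from ours in two ways. First, for polylogarithmic ratios their exponents decay as the number of rounds grows. Second, each set is known to only one player. In our model the clients see the input too, a difficulty also faced in [3]. If the opening costs are public and the clients are divided among $g$ players, then the union of the players' own optimal solutions is a $g$-approximation. Hence a reduction with few players cannot work.

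Our main gadget is a form of leakage-resilient secret sharing [15], in which correlated symbols sit at hidden positions, as in hidden hypermatching [19]. Its analysis follows the pattern of distributed data processing inequalities [6] and of conditional information cost [5]. Lemma 5.3 is in the spirit of the inequalities for elementary symmetric polynomials in [11].

## 3. MODEL

Facility $i$ has opening cost $f_i\geq 0$, and connecting client $j$ to it costs $c_{ij}\in[0,\infty]$. Finite costs have $O(\log n)$ bits. Facility $i$ knows $f_i$, and both $i$ and $j$ know $c_{ij}$. All nodes know all identifiers and share a random string. Local computation is unrestricted.

Communication proceeds in synchronous rounds on the complete bipartite graph. A node may send nonempty messages of any length to individual neighbors, or *broadcast* a message to all of them. The *volume* of an algorithm is the worst-case total length of its messages, where a broadcast is counted once. At the end, each facility knows whether it is open and each client knows its facility. An algorithm has *ratio* $\alpha$ if, on every feasible instance, it outputs a solution of cost at most $\alpha\cdot OPT$ with probability at least $2/3$.

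We write $[q]=\{1,\dots,q\}$ and $x_+=\max\{x,0\}$, and measure information in nats. Besides Pinsker's inequality, we use three standard facts.

- **(F1)** If $X_1,\dots,X_\ell$ are independent, then $\sum_a I(X_a;\Pi)\le I(X_1,\dots,X_\ell;\Pi)$. Likewise, the divergence of a distribution from a product distribution is at least the sum of the divergences of its marginals.
- **(F2)** If $W$ is independent of $X$, then $I(X;\Pi)\le I(X;\Pi\mid W)$.
- **(F3)** A sum of independent variables in $[0,B]$ with mean at most $\mu$ reaches $6\mu$ with probability at most $2^{-6\mu/B}$.

## 4. CONSTRUCTION

The hard instances encode a sequence of tables. One cell of each table holds the address of a cell in the next table. Each cell is stored in a recursively shared form, so that reading it takes nearly $n$ bits of communication. A cheap solution nevertheless exists, because facilities of different sizes can undo the sharing one level at a time.

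**Parameters.** Fix $\varepsilon\in(0,1)$. Let $s$ be the least multiple of 8 with $s\ge400/\varepsilon$, and put
$$r=s^2/32,\qquad c=\frac1{39(r+2)(r+2s+3)}.$$
Throughout, $n$ is sufficiently large in terms of $\varepsilon$, $n\le m\le n^{1/\varepsilon}$, and $1\le k\le c\ln n/\ln\ln n$. Put $L=k+1$ and $\lambda=\lceil\ln^2n\rceil$. Let $b$ and then $q$ be the largest powers of two with
$$b^{\,r+2s+3}\le n,\qquad q^{(r+2)(L+1)}\le b.$$
Since $k+2\le3k$, we have $q\ge\frac14n^{13c/k}$. Also $(r+2)(L+1)\ge3r\ge30s$. Therefore
$$\ln^{12}n\le n^{12c/k}\le q\le b^{1/(30s)}.\tag{1}$$
Finally, put $J=\lambda b$ and $M=\lfloor m/(2b)\rfloor$.

**Sharing a symbol.** A *symbol* is an element of $[q]$. Let $\mathbb F$ be the field of size $b$. Fix distinct points $e_0,\dots,e_{2q}\in\mathbb F$ and a map $\chi:\mathbb F\to[q]$ that takes each value equally often. A *curve* is a polynomial $\gamma$ over $\mathbb F$ of degree at most $2s$. Its *color* is $\chi(\gamma(e_0))$. For $p\in[q]$, its $p$-th *mark* is
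$$\big(\gamma(e_p),\ \chi(\gamma(e_{q+p}))\big)\in\mathbb F\times[q].$$
The first component of a mark is its *position*. By interpolation, any $s$ marks of a uniformly random curve of a given color are independent and uniform. Two distinct curves have the same $p$-th mark for at most $2s$ values of $p$.

A symbol $\kappa$ is shared into words $x^1,\dots,x^q\in[q]^{\mathbb F}$ as follows.

1. Draw $J$ independent uniformly random curves of color $\kappa$.
2. For each $p$, form a list of their $p$-th marks. Append $J/q$ independent uniform elements of $\mathbb F\times[q]$, called *noise entries*.
3. For each $p$ and $z\in\mathbb F$, choose uniformly an entry of list $p$ with position $z$, and let $x^p(z)$ be its symbol. If there is none, choose $x^p(z)$ uniformly.

Let $\mu_\kappa$ be the law of $x=(x^1,\dots,x^q)$, and let $\nu$ be the uniform law. If all list entries were independent and uniform, Step 3 would produce $\nu$.

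**Cells and tables.** Consider a forest of $q$ trees of depth $r$, in which every inner node has $qb$ children, indexed by $(p,z)\in[q]\times\mathbb F$. A leaf is written $w=(a;p_1,z_1,\dots,p_r,z_r)$, where $a$ is the number of its tree. There are $\Lambda=q(qb)^r$ leaves. Leaves with the same $(a,p_1,\dots,p_r)$ form a *region*. We put $\iota(w)=\chi(z_r)$. Within a region, $\iota$ takes each value equally often.

A *cell* is a labeling of this forest by symbols. Given the root labels, it is generated downwards. Each inner node is independently *blank* with probability $1/q$. The children of a blank node are labeled according to $\nu$. The children of any other node are labeled according to $\mu_\kappa$, where $\kappa$ is the node's label. In both cases, child $(p,z)$ receives $x^p(z)$.

Fix $M$ words in $[q]^q$, called *addresses*, any two of which agree in at most $\lambda$ coordinates. A Reed–Solomon code of degree $\lambda$ has enough words. A *table* has one cell per address. A table is *free* if its cells are independent and their root labels are independent and uniform.

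We use tables $0,\dots,L$ and write $(t,u)$ for the cell of table $t$ at address $u$. Let $u_0$ be a fixed address, and let $u_1,\dots,u_{L+1}$ be independent uniform addresses. For $0\le t\le L+1$, the distribution $\mathsf P_t$ is defined as follows. For each $t'<t$, the roots of cell $(t',u_{t'})$ spell $u_{t'+1}$. All other roots are independent and uniform. The algorithm will have to distinguish $\mathsf P_L$ from $\mathsf P_{L+1}$.

**Clients.** A client is a leaf $w$ together with a *history*, which is any sequence of symbols
$$\sigma_{0,r},\dots,\sigma_{0,0},\ \tau_1,\ \sigma_{1,r},\dots,\sigma_{1,0},\ \tau_2,\ \dots,\ \tau_L,\ \sigma_{L,r},\dots,\sigma_{L,0}.$$
In the *true history* of $w$, the symbol $\sigma_{t,d}$ is the label of the depth-$d$ ancestor of $w$ in cell $(t,u_t)$, and $\tau_t=u_t(\iota(w))$. The $\Lambda$ clients with true histories are called *true clients*.

**Facilities.** Every facility has a *support*, which is a set of leaves. Its opening cost is the size of the support. It *serves* certain clients whose leaves lie in its support. These have connection cost 0, and all other connection costs are infinite. There are three kinds of facilities for each $t\in\{0,\dots,L\}$.

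- The *reader* $(t,u,Q)$, for an address $u$ and a region $Q$, has support $Q$. It serves a client with leaf $w$ if $\tau_t=u(\iota(w))$ and $\sigma_{t,r}$ differs from the label of $w$ in cell $(t,u)$. For $t=0$ we use only $u=u_0$ and drop the first condition.
- The *decoder* $(t,v,\gamma)$ is defined for an inner node $v$ of depth $d$ and a curve $\gamma$ with marks $(z_p,\kappa_p)$. Its support consists of the leaves below the $q$ children $(p,z_p)$ of $v$. It serves a client below $(p,z_p)$ if $\sigma_{t,d+1}=\kappa_p$ and $\sigma_{t,d}$ differs from the color of $\gamma$.
- The *relay* $(t,u)$ has all leaves as its support. It serves a client with leaf $w$ in tree $a$ if $\sigma_{t,0}=u(a)$ and $\tau_{t+1}\ne u(\iota(w))$. For $t=L$ we drop the second condition.

Thus a facility checks one symbol of the history and serves the clients that disagree with it on the next one. Only the readers depend on the tables.

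There are at most $b^{r+2}\le n$ clients, at most $b^{r+2s+2}\le m/2$ decoders, and at most $bM\le m/2$ readers and relays. We pad the instance to exactly $n$ clients and $m$ facilities. Extra clients are served by every facility. Extra facilities cost $\Lambda$ and serve only the extra clients. Every choice of tables gives a feasible instance, because the decoders alone serve all clients.

## 5. ANALYSIS

We first show that the optimum differs greatly between the two distributions.

LEMMA 5.1. *Under $\mathsf P_{L+1}$, with probability at least $0.99$, we have $OPT\le400\lambda r(L+1)\Lambda$.*

PROOF. For each $t$, open the readers $(t,u_t,Q)$ of all regions and the relay $(t,u_{t+1})$. These cost $2\Lambda$.

Now consider an inner node $v$ of cell $(t,u_t)$, with label $\kappa$. For each child $(p,z)$, open a decoder $(t,v,\gamma)$ such that $\gamma$ has color $\kappa$ and $p$-th mark $(z,x^p(z))$. If the child's label came from one of the $J$ curves of Step 1, use that curve.

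These facilities serve every client. To see this, take the first symbol at which the client's history is not true. If it is some $\sigma_{t,r}$, an open reader serves the client. If it is some $\sigma_{t,d}$ with $d<r$, an open decoder does. If it is some $\tau_{t+1}$, an open relay does. The true clients are served by the relay $(L,u_{L+1})$.

A blank node needs at most $qb$ decoders. Any other node needs $J$ for its curves, at most $J$ for its noise entries, and one for each position missing from a list. A position is missing with probability at most $e^{-\lambda}$. The expected number of decoders opened at $v$ is therefore at most $b+2J+qbe^{-\lambda}\le3\lambda b$. Each costs $1/b$ times the number of leaves below $v$.

The expected total cost is thus at most $(L+1)(3\lambda r+2)\Lambda$. Markov's inequality completes the proof. □

LEMMA 5.2. *Under $\mathsf P_L$, with probability $1-o(1)$, every solution, even a fractional one, costs at least $q\Lambda/(12\lambda)$.*

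PROOF. It suffices to show that each facility $i$ serves at most $12\lambda f_i/q$ true clients. Each exceptional event below has probability $n^{-\omega(1)}$, and there are polynomially many of them.

A reader with $u=u_t$ serves no true client. Any other reader serves at most $\lambda f_i/q$ of them, since $u$ and $u_t$ agree in at most $\lambda$ coordinates. The same argument applies to relays with $t<L$, using $u_{t+1}$. The roots of cell $(L,u_L)$ are uniform. By (F3), they agree with a given address in at most $12\lambda$ coordinates. This handles the relays with $t=L$.

A decoder $(t,v,\gamma)$ serves no true client if the color of $\gamma$ equals the label of $v$ in cell $(t,u_t)$. Otherwise it serves $Af_i/q$ true clients, where $A$ is the number of $p$ with $x^p(z_p)=\kappa_p$. If $v$ is blank, then $A$ is binomial with mean 1, and (F3) gives $A\le12\lambda$.

If $v$ is not blank, we may assume that no position is missing from its lists. Then $A$ is at most the number of list entries that equal the corresponding mark of $\gamma$. This number has mean $(J+J/q)/b\le2\lambda$. Each of the $J$ curves differs from $\gamma$ in color, so it contributes at most $2s$. Each noise entry contributes at most 1. These contributions are independent, and (F3) again gives $A\le12\lambda$. □

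We now turn to communication. The next three lemmas show that a shared symbol is expensive to read. We begin with an inequality for products under limited independence.

LEMMA 5.3. *Let $\phi_1,\dots,\phi_q$ be nonnegative, $s$-wise independent random variables with mean 1. Then*
$$E\prod_p\phi_p\ \ge\ 1-\Big(\sum_pE|\phi_p-1|\Big)^s.$$

PROOF. Let $S_\ell$ and $\bar S_\ell$ be the $\ell$-th elementary symmetric polynomials of the numbers $\phi_p-1$ and $|\phi_p-1|$, respectively. Then $\prod_p\phi_p=\sum_\ell S_\ell$. By Newton's inequalities, the sequence $\bar S_\ell$ is log-concave, and its zeros form a final segment.

If $\bar S_s\le\bar S_{s-1}/2$, it follows that $\sum_{\ell\ge s}\bar S_\ell\le2\bar S_s$. Otherwise $\bar S_\ell\le2^{s-\ell}\bar S_s$ for all $\ell<s$. In that case $\sum_{\ell<s}S_\ell\le2^{s+1}\bar S_s$, while the product is nonnegative. In both cases,
$$\prod_p\phi_p\ \ge\ \sum_{\ell<s}S_\ell-2^{s+1}\bar S_s.$$
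By $s$-wise independence, $ES_\ell=0$ for $1\le\ell<s$, and $E\bar S_s\le(\sum_pE|\phi_p-1|)^s/s!$. Finally, $2^{s+1}\le s!$. □

Put $D=J^{1-2/s}/(2q^2)$. The following lemma says that a large product set has nearly its fair share of every $\mu_\kappa$.

LEMMA 5.4. *For every product set $R=R_1\times\dots\times R_q$ of words, every symbol $\kappa$, and every $y>0$,*
$$\mu_\kappa(R)\ \ge\ \big(1-(y/D)^{s/2}\big)\,\nu(R)-Je^{-y}.$$

PROOF. We may assume $y<D$. Let $g_p$ be the probability that $x^p\in R_p$, as a function of list $p$. It is invariant under permutations of the list.

Draw the $J$ curves one at a time. Let $G_{p,\ell}$ be the mean of $g_p$ when the first $\ell$ entries are the marks of the first $\ell$ curves and the others are independent and uniform. Put $Z_\ell=\prod_pG_{p,\ell}$. Then $Z_0=\nu(R)$ and $EZ_J=\mu_\kappa(R)$.

Fix the first $\ell<J$ curves, and suppose that $Z_\ell\ge e^{-y}$. The function $g_p/G_{p,\ell}$ is a density on the remaining entries, with divergence at most $\ln(1/G_{p,\ell})$ from uniform. There are at least $J/q$ such entries. By symmetry and (F1), the marginal density $\phi_p$ of the next entry has divergence at most $(q/J)\ln(1/G_{p,\ell})$. The inequalities of Pinsker and Cauchy–Schwarz give
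$$\sum_pE|\phi_p-1|\le\sqrt{2q^2y/J}.$$
Now $Z_{\ell+1}=Z_\ell\prod_p\phi_p$, with $\phi_p$ evaluated at the $p$-th mark of the next curve. These marks are uniform and $s$-wise independent. By Lemma 5.3, the conditional mean of $Z_{\ell+1}$ is at least $(1-\beta)Z_\ell$, where $\beta=(2q^2y/J)^{s/2}$.

If instead $Z_\ell<e^{-y}$, we use $Z_{\ell+1}\ge0$. Altogether $EZ_{\ell+1}\ge(1-\beta)EZ_\ell-e^{-y}$. Iterating proves the lemma, since $J\beta=(y/D)^{s/2}$. □

We convert this into a statement about information. Whatever a protocol learns about the words, it learns roughly $b$ times less about the shared symbol.

LEMMA 5.5. *Let $\Pi$ be a finite random variable generated from $x$ with probabilities of the form $\Pr[\Pi=\pi\mid x]=\prod_pg_p(\pi,x^p)$, where $g_p\geq 0$. Let $I_\nu$ be the value of $I(x;\Pi)$ when $x\sim\nu$. If $\kappa$ is a random symbol and $x\sim\mu_\kappa$, then*
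$$I(\kappa;\Pi)\le b^{-1+3/s}I_\nu+b^{-s/4}.$$

PROOF. Write $\nu(\pi)$ and $\mu_\kappa(\pi)$ for the probabilities of $\Pi=\pi$ under the two laws. Fix $\pi$ with $\nu(\pi)>0$. Put $\psi_p=g_p/E_\nu g_p$ and $K_p=E_\nu[\psi_p\ln\psi_p]$. The average of $\sum_pK_p$ over $\pi\sim\nu$ is $I_\nu$.

For $\xi>0$, let $\omega_p(\xi)$ be the uniform measure of $\{\psi_p>\xi\}$. This function integrates to 1. Draw independent thresholds $T_p$ with densities $\omega_p$, and let $R=\prod_p\{\psi_p>T_p\}$. Integrating over level sets gives
$$\frac{\mu_\kappa(\pi)}{\nu(\pi)}=E_{\mu_\kappa}\prod_p\psi_p=E_T\,\frac{\mu_\kappa(R)}{\nu(R)}.\tag{2}$$

We show that $R$ is usually large. Let $Y_p=\ln(1+T_p)$ if $T_p>e^2$, and $Y_p=0$ otherwise. The function $\psi\ln\psi-\psi+1$ is nonnegative, and it is at least $\frac13\psi\ln(1+\psi)$ for $\psi>e^2$. Hence
$$EY_p\le E_\nu\big[\psi_p\ln(1+\psi_p)\,\mathbf 1_{\psi_p>e^2}\big]\le3K_p.$$
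Since $\int_0^\infty(1+\xi)^{-2}d\xi=1$, the event $\omega_p(T_p)<e^{-\lambda}(1+T_p)^{-2}$ has probability at most $e^{-\lambda}$. Put $Y=\sum_pY_p$. Except with probability $qe^{-\lambda}$, we then have
$$y:=\lambda+\ln\frac1{\nu(R)}\le\lambda+q(\lambda+5)+2Y\le4\max\{q\lambda,Y\}.$$
In this case Lemma 5.4 yields
$$\frac{\mu_\kappa(R)}{\nu(R)}\ge1-\min\{1,(y/D)^{s/2}\}-Je^{-\lambda}\ge1-\Big(\frac{4q\lambda}D\Big)^{s/2}-\frac{4Y}D-Je^{-\lambda}.$$
Put $\theta=(4q\lambda/D)^{s/2}+(J+q)e^{-\lambda}$. By (2),
$$\mu_\kappa(\pi)\ge\nu(\pi)\Big(1-\theta-\frac{12}D\sum_pK_p\Big)_+ .$$

The right side does not depend on $\kappa$. So the laws of $\Pi$ for the different symbols have a common part of mass at least $1-\theta-12I_\nu/D$. With this probability, $\Pi$ can be generated without looking at $\kappa$. It follows that
$$I(\kappa;\Pi)\le(\theta+12I_\nu/D)\ln q.$$
By (1), we have $12\ln q/D\le b^{-1+3/s}$ and $4q\lambda/D\le b^{-3/4}$. The latter bound and $e^{-\lambda}=n^{-\omega(1)}$ give $\theta\ln q\le b^{-s/4}$. □

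From now on, we consider deterministic protocols with one player per region. A player knows the labels of its leaves in all cells. In each round, all players simultaneously post a public message. For any transcript, the inputs that produce it form a product set over the regions. We call a protocol *short* if it has at most $\exp(M\Lambda b^{-s/4})$ possible transcripts.

The next lemma applies Lemma 5.5 at every depth of the trees. This is where blank nodes are needed. They make the law $\nu$, under which Lemma 5.5 measures information, occur inside the actual input.

LEMMA 5.6. *Let $\Pi$ be the transcript of a short protocol. Fix all tables but one, and let that table be free, with root labels $X$. Then $I(X;\Pi)\le qM\eta$, where $\eta=(r+1)b^{-s/8}$.*

PROOF. Call a node of the free table *fresh* if it is a root or its parent is blank. Let $\Theta_d$ record the labels and blank flags at depths less than $d$, and the labels of the non-fresh nodes at depth $d$. Let $X_d$ be the labels of the fresh nodes at depth $d$. Given $\Theta_d$, these are independent and uniform. Put $I_d=I(X_d;\Pi\mid\Theta_d)$. We want to bound $I_0$, and we know that $I_r\le M\Lambda b^{-s/4}$.

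Let $d<r$, and condition on a value of $\Theta_d$. For a fresh node $v$ of depth $d$, let $\kappa_v$ be its label and $x_v$ the labels of its children. Let $W_v$ record the labels and blank flags of all other nodes of depth $d$, together with the children's labels of those that are not blank. Then $W_v$ is independent of the label, flag and subtree of $v$. The label of a blank node has no effect on $\Pi$. So the chain rule and (F2) give
$$I(X_d;\Pi)\le\sum_{v\text{ fresh}}I(\kappa_v;\Pi\mid W_v,\ v\text{ not blank}).\tag{3}$$

Given $W_v$ and $x_v$, the subtrees rooted at depth $d+1$ are independent. Group the regions by $(a,p_1,\dots,p_{d+1})$. Each such subtree has all its leaves in one group, and the $q$ words of $x_v$ affect $q$ different groups. Thus $\Pr[\Pi=\pi\mid W_v,x_v]$ has the product form of Lemma 5.5. It does not depend on the label or flag of $v$. Each term of (3) is therefore at most
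$$b^{-1+3/s}\,I(x_v;\Pi\mid W_v,\ v\text{ blank})+b^{-s/4}.\tag{4}$$

If $v$ is blank, then $\Theta_{d+1}$ adds to $W_v$ only the irrelevant label $\kappa_v$. Given $\Theta_{d+1}$, the $x_v$ of the blank nodes are independent parts of $X_{d+1}$. Since each node is blank with probability $1/q$, (F1) gives
$$\frac1q\sum_{v\text{ fresh}}I(x_v;\Pi\mid W_v,\ v\text{ blank})\le I(X_{d+1};\Pi\mid\Theta_{d+1}).\tag{5}$$

The table has $N_d=qM(qb)^d$ nodes of depth $d$. Combining (3)–(5) and averaging over $\Theta_d$, we get
$$\frac{I_d}{N_d}\le q^2b^{3/s}\frac{I_{d+1}}{N_{d+1}}+b^{-s/4}\le b^{4/s}\frac{I_{d+1}}{N_{d+1}}+b^{-s/4}.$$
As $I_r/N_r\le b^{-s/4}$, it follows that $I_0/N_0\le(r+1)b^{4r/s-s/4}=\eta$. □

A short protocol thus learns almost nothing about the roots of a typical cell. We deduce that it follows at most one address per round.

LEMMA 5.7. *For a short protocol with $L$ rounds, the laws of the transcript under $\mathsf P_L$ and $\mathsf P_{L+1}$ have total variation distance at most $Lq^3\sqrt\eta=o(1)$.*

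PROOF. Let $E_t$ denote expectation under $\mathsf P_t$, and let $\Pi_t$ be the transcript of the first $t$ rounds. Let $V_t$ consist of $\Pi_t$, all the addresses $u_1,\dots,u_{L+1}$, and the tables before table $t$. Let $A_t^a$ be the event that root $a$ of cell $(t,u_t)$ has label $u_{t+1}(a)$. Then $\mathsf P_{t+1}$ has density $\prod_a(q\mathbf 1_{A^a_t})$ with respect to $\mathsf P_t$.

The players whose regions lie in tree $a$ form *team* $a$. Its *data* consists of tree $a$ of every cell. Under $\mathsf P_t$, the teams' data are conditionally independent given $V_t$, because tables $t,\dots,L$ are free and a transcript defines a product set.

Consider the conditional law, under $\mathsf P_0$ and given $V_t$, of the label of root $a$ in cell $(t,u_t)$. Let $\Delta_t^a$ be its total variation distance from uniform. The same conditional law arises under each of $\mathsf P_1,\dots,\mathsf P_t$. Put
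$$\varphi^a_t=(1-q\Delta^a_t)_+,\qquad\Phi_t=E_t\prod_a\varphi_t^a.$$
Then $\Phi_0=1$ and $q\,\mathsf P_t[A_t^a\mid V_t]\ge\varphi^a_t$.

Let $t<L$. The constraint that $\Pi_{t+1}$ places on the data of team $a$ is determined by $\Pi_t$ and that team's messages in round $t+1$. Hence $\Delta^a_{t+1}$ is a function of $V_t$ and the data of team $a$. By conditional independence,
$$\Phi_{t+1}=E_t\prod_aE_t\big[q\mathbf 1_{A^a_t}\varphi^a_{t+1}\mid V_t\big]\ge E_t\prod_a\Big(\varphi^a_t-q^2E_t[\Delta^a_{t+1}\mid V_t]\Big)_+\ge\Phi_t-q^2\sum_aE_t\Delta^a_{t+1}.$$

Under $\mathsf P_t$, the address $u_{t+1}$ is uniform and independent of all tables. Moreover, table $t+1$ is free and independent of the other tables. Let $X$ be its root labels. By Pinsker's inequality, (F1), (F2) and Lemma 5.6,
$$\sum_aE_t(\Delta^a_{t+1})^2\le\frac1MI(X;\Pi_{t+1}\mid\text{tables }0,\dots,t)\le\frac1MI(X;\Pi_L\mid\text{all other tables})\le q\eta.$$
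Thus $\sum_aE_t\Delta^a_{t+1}\le q\sqrt\eta$, and $\Phi_L\ge1-Lq^3\sqrt\eta$.

Finally, the law of $V_L$ under $\mathsf P_{L+1}$ has density $\prod_aq\,\mathsf P_L[A^a_L\mid V_L]\ge\prod_a\varphi^a_L$ with respect to its law under $\mathsf P_L$. The distance between the two is therefore at most $1-\Phi_L$. This is $o(1)$ by (1). □

We can now prove the main result.

THEOREM 5.8. *For every $\varepsilon\in(0,1)$ there is a $c=\Omega(\varepsilon^4)$ such that the following holds for all sufficiently large $n$, all $n\le m\le n^{1/\varepsilon}$, and all $1\le k\le c\ln n/\ln\ln n$. No $k$-round algorithm of volume at most $mn^{1-\varepsilon}$ has ratio $n^{c/k}$. This holds even if fractional solutions are allowed, all connection costs are $0$ or $\infty$, and there are only $O(\varepsilon^{-2})$ different opening costs.*

PROOF. Suppose that there is such an algorithm, and run it on the instances of Section 4. The player of region $Q$ simulates the readers of $Q$ and the clients with leaves in $Q$. It knows their entire inputs, and it posts all messages they send. The inputs of all other nodes are fixed, so every player can simulate those nodes from the transcript.

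In round $L=k+1$, each player reports whether all its clients are served. It also reports the opening cost paid by its readers, rounded up to an integer. The protocol accepts if all clients are served and the resulting total cost is less than $q\Lambda/(12\lambda)$.

Including the names of senders and receivers, the transcript has $O(mn^{1-\varepsilon}\log n)$ bits. On the other hand,
$$M\Lambda b^{-s/4}\ge\tfrac14\,m\,b^{\,r-s/4-1}=\Omega(mn^{1-\varepsilon/4}),$$
because $(r-s/4-1)/(r+2s+3)\ge1-3s/r=1-96/s$. So the protocol is short for every value of the random string.

By Lemma 5.2, it accepts with probability $o(1)$ under $\mathsf P_L$. The bounds of Lemmas 5.1 and 5.2 differ by a factor $\Omega(q/\ln^5n)$, which exceeds $2n^{c/k}$ by (1). Rounding adds at most $\Lambda$ to the cost. Hence the protocol accepts with probability at least $0.99\cdot\frac23$ under $\mathsf P_{L+1}$. This contradicts Lemma 5.7, averaged over the random string. □

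COROLLARY 5.9. *Fix $\varepsilon\in(0,1)$, let $n\le m\le n^{1/\varepsilon}$, and suppose that each node may only broadcast $n^{1-\varepsilon}$ bits per round. Then a polylogarithmic ratio for facility location takes $\Omega(\log n/\log\log n)$ rounds. The same holds for minimum weight dominating set in the $n$-node broadcast congested clique.*

PROOF. In $O(\log n)$ rounds the volume is at most $mn^{1-\varepsilon/2}$, so Theorem 5.8 applies with $\varepsilon/2$.

For dominating set, take equally many clients and facilities, and join each facility to the clients it serves. Weight the facilities by their opening costs and the clients by $q\Lambda$. Add one or two vertices of weight zero adjacent to all facilities. The simulation above posts every message, so it also covers communication between arbitrary pairs of nodes. □

## 6. EQUAL OPENING COSTS

We now show that Theorem 5.8 depends on unequal opening costs. The algorithms in this section and the next adapt element sampling [8, 12]. They share the following preparation. Write $N=m+n$.

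As in [16], let $\rho=\max_j\min_i(c_{ij}+f_i)$, so that $\rho\le OPT\le n\rho$. The case $\rho=0$ is trivial. We try $O(\log n)$ values of $G$ in parallel and keep the cheapest result. So we may assume $OPT\le G\le2\,OPT$.

Client $j$ owns $n$ *tokens* $(j,1),\dots,(j,n)$. Facility $i$ *covers* $(j,x)$ if $c_{ij}<xG/n$. An optimal set $S^*$ of at most $n$ facilities leaves at most $n$ tokens uncovered.

Conversely, if the open facilities leave $U$ tokens uncovered, then all clients can be connected at an additional cost of at most $(U/n+1)G$. Indeed, a client with $U_j<n$ uncovered tokens has an open facility at cost less than $(U_j+1)G/n$. Any other client opens its best facility and pays at most $\rho\le G$.

The uncovered tokens of a client form an initial segment, so one short broadcast describes them. A trial that would exceed its communication bound is cut off and completed as just described.

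THEOREM 6.1. *Fix $\delta\in(0,1)$. If all opening costs are equal, then ratio $O(\delta^{-2})$ can be achieved in $O(\delta^{-2})$ rounds with broadcasts of $O(N^\delta)$ bits, using shared randomness and unrestricted local computation.*

PROOF. Let $f$ be the opening cost, which we may assume to be positive. Put $g=\min\{n,\lfloor G/f\rfloor\}\ge|S^*|$, $h=\lceil3/\delta\rceil$ and $\beta=N^{1/h}$. We run at most $h$ phases. A phase that starts with $U>24n$ uncovered tokens has target $U'=\max\{U/\beta,24n\}$ and proceeds as follows.

1. Repeat $2h$ times: let $H$ be the set of facilities that cover more than $\beta U/g$ uncovered tokens, and open each of them with probability $\min\{1,g/|H|\}$.
2. Using the shared string, sample each uncovered token with probability $p=\min\{1,24g\ln N/U'\}$. Every facility broadcasts the sampled tokens it covers.
3. All clients compute the same set of at most $g$ facilities that covers the most sampled tokens. They announce it, one facility per client, and it is opened.

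Consider a repetition of Step 1 with $|H|>g$. A token covered by $a$ members of $H$ stays uncovered with probability at most $e^{-ag/|H|}$, and $ae^{-ag/|H|}\le|H|/g$. So in expectation, at most $U|H|/g$ incidences between $H$ and uncovered tokens remain, and $|H|$ shrinks by a factor $\beta$. If $|H|\le g$, then $H$ becomes empty. After Step 1, $H$ is therefore empty with probability at least $1-1/N$. Each facility then lists $O(\beta^2\log N)$ tokens with high probability. Over all values of $G$, this takes $O(N^\delta)$ bits.

If $p=1$, Step 3 meets the target. Otherwise, by (F3), $S^*$ misses fewer than $pU'/2$ sampled tokens with high probability. A set that misses more than $U'$ tokens does so with probability at most $e^{-pU'/8}=N^{-3g}$. There are at most $N^g$ candidate sets, so the target is met with high probability.

After $h$ phases, $U\le24n$. The expected opening cost of the phases is at most $h(2h+1)G$, and they take $O(h^2)$ rounds. Markov's inequality completes the proof. □

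## 7. ARBITRARY OPENING COSTS

With arbitrary opening costs, sampling can still be applied to each cost scale separately. This shows that the exponent in Theorem 5.8 has the right dependence on $k$.

THEOREM 7.1. *For every integer $1\le h\le\log n$, ratio $O(hn^{1/h}\log^2N)$ can be achieved in $O(h)$ rounds with volume $Nn^{3/h}\log^{O(1)}N$.*

PROOF. Open all facilities with $f_i\le G/m$, and ignore those with $f_i>G$. Divide the others into $A=O(\log N)$ classes, where class $a$ has $G/2^a<f_i\le2G/2^a$. The set $S^*$ has at most $2^a$ members in class $a$.

Open each facility of class $a$ with probability $\min\{1,2^a/m\}$. The expected total cost is at most $2AG$. With high probability, every token that remains uncovered is covered by only $O(2^{-a}m\log N)$ facilities of class $a$.

Put $\beta=\lceil2An^{1/h}\rceil$ and run $h$ phases. Suppose that a phase starts with $U$ uncovered tokens. For each class $a$, a leader facility draws $\lceil2\beta^32^a\ln N\rceil$ of them independently and uniformly. Their owners report which facilities of class $a$ cover them. The leader greedily selects up to $\beta2^a$ facilities of this class to cover the sample, and these are opened. A phase takes $O(1)$ rounds, costs at most $2A\beta G$, and has volume $N\beta^3\log^{O(1)}N$.

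After the greedy selection, no facility of class $a$ covers more than a further $1/(\beta2^a)$ fraction of the sample. So the members of $S^*$ in class $a$ cover at most a further $1/\beta$ fraction. By Hoeffding's inequality and a union bound over at most $N^{\beta2^a}$ selections, with high probability they cover at most $2U/\beta$ further tokens.

The phase therefore leaves at most $n+2AU/\beta\le n+U/n^{1/h}$ tokens uncovered. After $h$ phases, at most $(h+1)n$ remain. The expected total cost is $O(hA\beta G)$ outside the unlikely failure events, and Markov's inequality gives the theorem. □

## 8. CONCLUSIONS

For non-metric facility location with at least as many facilities as clients, the trade-off between rounds and approximation persists until the communication is within a factor $n^{\varepsilon}$ of the size of the instance. With equal opening costs, any polynomial message size removes it. Opening costs make no difference to the sequential logarithmic guarantee, but they determine how much a fast distributed algorithm must communicate.

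Our theorem does not give a round lower bound for algorithms that send a different $O(\log n)$-bit message over each of the $mn$ links. That problem from [16] remains open. We also do not know whether the constant $c$ can be made linear in $\varepsilon$.
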